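# TWO-POINT ZEROTH-ORDER CONVEX OPTIMIZATION IN EVERY GEOMETRY: HIGH-ACCURACY MINIMAX RATES AND THE VALUE OF A THIRD EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Most stochastic zeroth-order methods evaluate each sample loss at two points. Their complexity bounds range from linear to cubic in the dimension $d$, depending on the norms in the assumptions, and matching lower bounds are known only in special geometries. We determine the minimax rate for convex Lipschitz losses on *every* convex body and for *every* norm. After $T\ge d^2$ samples, it equals $\tau/\sqrt T$ up to a factor $\mathcal O(\log^5 d)$. Here $\tau$ is the smallest Gaussian width of the domain over all linear coordinates in which the gradients have Euclidean length at most one. The Gaussian two-point estimator attains this rate, using one adaptive scalar and momentum.

Outside Euclidean space, a third evaluation can give a polynomial improvement. For fixed $m$ and sufficiently small target error $\delta$, evaluating each sample at $m$ simultaneously chosen points saves at most a factor $d^{1-1/(m-1)}$, up to logarithms. This saving is attained by $\ell_\infty$-Lipschitz losses on the cube, where the complexity is $\tilde\Theta(d^{m/(m-1)}/\delta^2)$.

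## 1 INTRODUCTION

A typical stochastic zeroth-order method draws a sample, evaluates its loss at two nearby points, and discards the sample. In Euclidean space this design is well understood. Convex Lipschitz problems need $\Theta(d/\delta^2)$ evaluations to reach error $\delta$, and further evaluations of the same sample do not reduce the total (Duchi et al. (2015); Shamir (2017)).

Adaptive methods are often analyzed in other geometries, such as boxes with coordinatewise gradient bounds. Anonymous (2026) proposed ZO-AdaNesterov, which combines two-point estimates, a scalar AdaGrad stepsize and momentum. That paper contrasts its convex noise term $d\sigma^2/\delta^2$ with the bound $\tilde{\mathcal O}(d^3/\delta^2)$ for ZO-AdaMM (Chen et al. (2019)), and leaves constrained problems for future work. The two analyses measure gradients in different norms. The comparison therefore does not tell us how much of the dimension dependence comes from the algorithm and how much is forced by the problem. This leads to our **question**:

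*Given a constraint set and a norm, what is the best dimension dependence that a two-point method can have, and does the restriction to two points cost anything?*

### 1.1 Summary of Our Contributions

We answer both parts for stochastic convex Lipschitz optimization at high accuracy.

1. **One invariant for all geometries.** For every convex body and norm, the two-point minimax error after $T\ge d^2$ samples is $\tilde\Theta(\tau/\sqrt T)$, with $\tau$ defined in (1). The upper bound holds for all $T$ and has no logarithmic factor. It samples directions from a fixed Gaussian distribution, so adaptive directions and nonlinear estimators can improve the worst-case rate only by logarithms.
2. **A limit on the value of further evaluations.** For fixed $m$ and $T\ge d^{m/(m-1)}$, using $m$ simultaneous evaluations per sample saves at most a factor $\tilde{\mathcal O}(d^{1-1/(m-1)})$ in samples. Seeing the entire sample loss saves at most $\tilde{\mathcal O}(d)$, for $T\ge d$.
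3. **A strict hierarchy.** This limit is attained for every fixed $m$ on the cube with $\ell_\infty$-Lipschitz losses. Two, three and four evaluations per sample give dimension factors $d^2$, $d^{3/2}$ and $d^{4/3}$.

| Domain | Lipschitz norm | Evaluations per sample | Complexity |
|---|---|---|---|
| Any convex body | Any norm | 2 | $\tau^2/\delta^2$ |
| $\ell_p$ ball, $p\le2$ | $\ell_p$ | 2 | $d/\delta^2$ |
| $\ell_p$ ball, $p>2$ | $\ell_p$ | 2 | $d^{2-2/p}/\delta^2$ |
| Spectral ball of square matrices | Spectral | 2 | $d^{3/2}/\delta^2$ |
| Cube | $\ell_1$ | 2 | $d^3/\delta^2$ |
| Cube | $\ell_\infty$ | Fixed $m\ge2$, simultaneous | $d^{m/(m-1)}/\delta^2$ |

Table 1: Minimax complexities for convex 1-Lipschitz losses and sufficiently small $\delta$. Each entry is both an upper and a lower bound, up to logarithms. Section 3 gives the accuracy ranges.

### 1.2 Related work

**Two-Point Feedback.** Agarwal et al. (2010) introduced multi-point bandit feedback, and Nesterov & Spokoiny (2017) analyzed the Gaussian estimator. Duchi et al. (2015) and Shamir (2017) established optimal or nearly optimal rates in the Euclidean and $\ell_1$ geometries. Akhavan et al. (2022) gave upper bounds for $\ell_q$-Lipschitz losses on $\ell_p$ balls, with the same exponents as the two-point $\ell_p$ and cube entries of Table 1. Janz et al. (2025) study this family further and leave a gap for $q>2$. Our lower bound settles the exponent there at high accuracy. We know of no earlier characterization for general domains and norms, or of the hierarchy in $m$.

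**Other Zeroth-Order Models.** Kerger (2026), Zhang et al. (2026) and Dorn et al. (2026) prove lower bounds for exact values of a fixed objective. Loginov et al. (2026) transfer Euclidean lower bounds to other norms through linear images that contain a ball. Bakhtiari et al. (2026) and Obozov et al. (2027) study one-point feedback. These models do not capture our main difficulty, which is that an exact difference of two values can reveal much about a structured random gradient.

**Origins of the Tools.** Gaussian smoothing of a support function comes from Abernethy et al. (2014), and our momentum step from Cutkosky (2019). Optimized Gaussian widths appear in linear bandit identification (Katz-Samuels et al. (2020)). Our choice of coordinates follows the extremal-position method (Giannopoulos & Milman (2000)). Assouad's method is combined with Bessel's inequality in information-constrained estimation (Acharya et al. (2023)). We also use barycentric spanners (Awerbuch & Kleinberg (2008)). The cube estimator builds on subsampling by magnitude (Indyk & Woodruff (2005)), the ratio test of sparse recovery (Indyk et al. (2011)), and Richardson extrapolation.

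## 2 SETUP AND ALGORITHMS

### 2.1 Setup

Let $d\ge2$ and let $\mathcal X\subset\mathbb R^d$ be a known convex body, not necessarily symmetric. We consider

$$\min_{x\in\mathcal X} f(x),\qquad f(x)=\mathbb E_\xi[F(x,\xi)]. \tag{P}$$

Fix a known norm and let $\mathcal G$ be the unit ball of its dual. No relation between $\mathcal X$ and $\mathcal G$ is required.

**Assumption 1.** For every $\xi$, the function $F(\cdot,\xi)$ is convex and 1-Lipschitz on $\mathcal X$ in the given norm. For every $x$, $F(x,\xi)$ is integrable.

In each of $T$ rounds, an *$m$-point algorithm* chooses $m$ points of $\mathcal X$ and receives the values of $F(\cdot,\xi_t)$ at those points, for a fresh sample $\xi_t$. The points may depend on earlier rounds and on internal randomness. The algorithm outputs $\hat x\in\mathcal X$. Define

$$\mathcal E_m(T)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E[f(\hat x)]-f^*,$$

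where the instances satisfy Assumption 1 and $f^*=\min_{\mathcal X}f$. We write $\mathcal E_\infty(T)$ when the entire function $F(\cdot,\xi_t)$ is revealed.

Throughout, $|\cdot|$ is the Euclidean norm, $\Gamma$ is a standard Gaussian vector, and $L=\log(2d)$. Constants $c,C>0$ are universal unless they carry a subscript $k$ or $m$. Put $\operatorname{rad}(A)=\max_{g\in A}|g|$ and $w(A)=\mathbb E\max_{x\in A}\langle\Gamma,x\rangle$. Our invariant is

$$\tau=\tau(\mathcal X,\mathcal G)=\min_{S\text{ invertible}}\ \operatorname{rad}(S\mathcal G)\,w(S^{-\top}\mathcal X). \tag{1}$$

The minimum exists. Indeed, both bodies contain balls, so the normalization $\operatorname{rad}(S\mathcal G)=1$ bounds $S$, and a bound on the width bounds $S^{-1}$.

Replacing $(\mathcal X,\mathcal G)$ by $(S^{-\top}\mathcal X,S\mathcal G)$ does not change (P). We may therefore work in *optimal coordinates*, where $\operatorname{rad}(\mathcal G)=1$ and $w(\mathcal X)=\tau$. We write

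$$h(\theta)=\max_{x\in\mathcal X}\langle\theta,x\rangle,\qquad \Phi_\sigma(\theta)=\mathbb E[h(\theta+\sigma\Gamma)].$$

Both $\nabla h$, which exists almost everywhere, and $\nabla\Phi_\sigma$ take values in $\mathcal X$.

### 2.2 Algorithms

We describe the algorithms in a *linear model with $k$ measurements*. The algorithm chooses $x_t\in\mathcal X$ and a linear map $A_t:\mathbb R^d\to\mathbb R^k$, and observes $A_tg_t$. Given the past and $x_t$, the vector $g_t\in2\mathcal G$ is independent of the algorithm's other randomness, and its mean is a subgradient of the convex objective at $x_t$. Lemma B.1 simulates this model with $k+1$ function values per sample and arbitrarily small extra error.

> **Algorithm 1** (two evaluations per sample, in optimal coordinates)
>
> Set $\theta_0=0$, $\sigma_1=2$, and choose $x_0\in\mathcal X$. For $t=1,\dots,T$:
>
> 1. Set $z_t=\nabla\Phi_{\sigma_t}(\theta_{t-1})$ and $x_t=x_{t-1}+(z_t-x_{t-1})/t$.
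> 2. Draw $u_t\sim N(0,I_d)$ and observe $y_t=\langle g_t,u_t\rangle$ at $x_t$.
> 3. Set $\theta_t=\theta_{t-1}-y_tu_t$ and $\sigma_{t+1}^2=\sigma_t^2+y_t^2$.
>
> Output $x_T$.

**Stepsizes Statement.** Since $z_t=\nabla\Phi_1(\theta_{t-1}/\sigma_t)$, the scalar $1/\sigma_t$ acts as a delayed AdaGrad stepsize, as in Anonymous (2026). The geometry enters through the initial coordinates and the map $\nabla\Phi_1$.

The second algorithm estimates a vector with $\|g\|_1\le1$ from $k\ge2$ measurements. Let $\rho=d^{1/k}$, $J=\lceil2\log_2(dT)\rceil$ and $\Theta(t)=(1-e^{-t^2})^k$. Define

$$\Psi_0(t)=t\,\Theta(t),\qquad \Psi_j(t)=t\big(\Theta(2^jt)-\Theta(2^{j-1}t)\big)\quad(1\le j\le J).$$

Put $q_j=1/(2e\,2^j\rho)$. Lemma A.3 provides a signed measure $\Lambda_j$ on $[q_j/(4J^2),q_j]$, of total variation $\|\Lambda_j\|\le2$, such that $\int Q\,d\Lambda_j=Q(0)$ for all polynomials $Q$ of degree at most $J$.

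> **Algorithm 2** (gradient estimator for the cube)
>
> 1. Draw $j$ uniformly from $\{0,\dots,J\}$ and $q$ from $|\Lambda_j|/\|\Lambda_j\|$. Let $\epsilon$ be the sign of $\Lambda_j$ at $q$.
> 2. Independently for each coordinate, draw $b_i\sim\mathrm{Bernoulli}(q)$ and $z_i\sim\mathrm{Unif}([0,1]^{k-1})$.
> 3. Observe $y=\sum_i b_ig_i$ and $y'=\sum_i b_ig_iz_i$.
> 4. Set $X_i=(b_i/q)\,\Psi_j(y)\exp(-4^j\rho^2|y'-yz_i|^2)$.
>
> Output $\hat g=(J+1)\|\Lambda_j\|\,\epsilon X$.

## 3 MAIN RESULTS

**Technical Statement.** The proofs address three difficulties.

- **Finding a hard instance in an arbitrary geometry.** The optimality condition for (1) identifies $\nabla^2\Phi_1(0)/\tau$ with the covariance of a distribution on $\mathcal G$. That distribution supplies the noise. Pisier's inequality, applied to the same matrix, supplies many competing solutions in $\mathcal X$.
- **Limiting the information in exact values.** One real number can identify an atom of a discrete gradient distribution. We multiply the gradient by a random amplitude and add a small combination of independent atoms. Any $k$ measurements then carry information worth only $\tilde{\mathcal O}(d^{1-1/k})$ coordinates.
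- **Removing bias without another measurement.** The ratio $y'/y$ locates a gradient coordinate when subsampling isolates it. Collisions cause a bias that is analytic in the sampling rate. Extrapolating to rate zero makes this bias negligible at polylogarithmic cost.

### 3.1 Two Evaluations per Sample

The upper bound is proved in Appendix C.

**Theorem 3.1.** *In the linear model with one measurement, Algorithm 1 satisfies*

$$\mathbb E[f(x_T)]-f^*\le\frac{21\tau}{T}\Big(4+\sum_{t=1}^T\mathbb E|g_t|^2\Big)^{1/2}.$$

*Consequently, $\mathcal E_2(T)\le60\tau/\sqrt T$ for every convex body, every norm and every $T\ge1$.*

The lower bound covers any fixed number of evaluations. Its proof is in Appendices D and E.

**Theorem 3.2.** *Let $m\ge2$ and $k=m-1$. For every convex body, every norm and every $T\ge d^{1+1/k}$,*

$$\mathcal E_m(T)\ge\frac{c_k\,\tau}{L^5\sqrt{d^{1-1/k}\,T}}.$$

*Moreover, $\mathcal E_\infty(T)\ge c\tau/(L^5\sqrt{dT})$ for $T\ge d$.*

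Combining the two theorems gives the following.

**Corollary 3.3.** *For every convex body, every norm and every $T\ge d^2$,*

$$\frac{c\,\tau}{L^5\sqrt T}\le\mathcal E_2(T)\le\frac{60\,\tau}{\sqrt T}.$$

*Thus the two-point complexity is $\tilde\Theta(\tau^2/\delta^2)$ for $\delta\le c\tau/(dL^5)$. Also, $\mathcal E_2(T')\le\mathcal E_\infty(T)$ whenever $T\ge d$ and $T'\ge CdL^{10}T$.*

**Remark 3.4.** Each hard loss is a known smooth convex function plus a random affine function, so the lower bound does not rely on kinks. The threshold $d^2$ cannot be lowered by a power of $d$ in all geometries. On the cube with the $\ell_\infty$ norm, $\tau$ has order $d$, while the error never exceeds 2.

### 3.2 Every Further Evaluation Helps on the Cube

**Theorem 3.5.** *Let $\mathcal X=[-1,1]^d$, let the Lipschitz norm be $\ell_\infty$, and fix $m\ge2$. For $T\ge d^{m/(m-1)}$,*

$$\frac{c_m}{L^5}\sqrt{\frac{d^{m/(m-1)}}{T}}\le\mathcal E_m(T)\le C_m\log^2(dT)\sqrt{\frac{d^{m/(m-1)}}{T}}.$$

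*For $m\ge3$, projected stochastic gradient descent with Algorithm 2 attains the upper bound.*

The proof is in Appendix F. For $\delta\le c_m/L^5$, the complexity is therefore $\tilde\Theta(d^{m/(m-1)}/\delta^2)$. Since $m$ is fixed, this counts both samples and function evaluations.

## 4 EXAMPLES

Symmetry makes $\tau$ easy to compute. The following is proved in Appendix G.

**Proposition 4.1.** *Suppose $\mathcal X$ and $\mathcal G$ are invariant under a common compact group of orthogonal maps, and the only symmetric matrices commuting with that group are multiples of the identity. Then $\tau=\operatorname{rad}(\mathcal G)\,w(\mathcal X)$.*

**Vector norms.** For $\ell_q$-Lipschitz losses on the $\ell_p$ ball, use signed permutations. The radius is $d^{\max\{0,1/q-1/2\}}$, and the width is $d^{1-1/p}$ up to a factor $\mathcal O(\sqrt L)$. Hence

$$\tau^2=\tilde\Theta\big(d^{\,2-2/p+\max\{0,\,2/q-1\}}\big).$$

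For a box with coordinatewise bounded gradients, $p=\infty$ and $q=1$, so $\tau^2=\Theta(d^3)$. Under these assumptions, no two-point method improves on the cubic dependence quoted for ZO-AdaMM at high accuracy, apart from logarithms.

**Matrix norms.** Consider $n\times n$ matrices, so that $d=n^2$, with the Schatten-$p$ norm defining both the ball and the Lipschitz condition. Use left and right orthogonal multiplication. The width is $\Theta(n^{3/2-1/p})$ and the radius is $n^{\max\{0,1/p-1/2\}}$. Thus $\tau^2=\Theta(d)$ for $p\le2$, and $\tau^2=\Theta(d^{3/2-1/p})$ for $p\ge2$.

## 5 CONCLUSION

An optimized Gaussian width determines the high-accuracy complexity of two-point convex Lipschitz optimization, up to logarithms. On the cube, each additional evaluation of a sample lowers the exponent of the dimension.

These results concern query complexity. They do not determine the two-point rate for $T<d^2$, or the exact rate for $m\ge3$ in a general geometry. For finite $m\ge3$, our $m$-dependent lower bound also assumes that the points of a round are chosen together.

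# APPENDIX

## A Statement of Classical Lemmas

The first two lemmas can be found in Pisier (1989, Chapters 2 and 5).

**Lemma A.1 (Pisier's inequality).** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$, let $\varphi:\mathbb R^d\to\mathbb R^d$ be measurable with $\|\varphi\|\le1$, and put $H=\mathbb E[\varphi(\Gamma)\Gamma^\top]$. Then $\mathbb E\|H\Gamma\|\le C\log(2d)$.*

**Lemma A.2 (Sudakov's inequality).** *A compact set $A$ can be covered by at most $\exp(Cw(A)^2/r^2)$ Euclidean balls of radius $r$.*

**Lemma A.3.** *For $b>0$ and $J\ge1$, there is a signed measure $\Lambda$ on $[b/(4J^2),b]$ with $\|\Lambda\|\le2$ and $\int Q\,d\Lambda=Q(0)$ for every polynomial $Q$ of degree at most $J$.*

*Proof.* Markov's polynomial inequality gives $\max_{[0,b]}|Q'|\le(2J^2/b)\max_{[0,b]}|Q|$. Hence $\max_{[0,b]}|Q|\le2\max_{[b/(4J^2),b]}|Q|$. Apply the Hahn–Banach and Riesz representation theorems to $Q\mapsto Q(0)$. □

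We also use $\operatorname{Hel}^2\le\mathrm{KL}\le\chi^2$, where $\operatorname{Hel}^2(p,p')=\int(\sqrt p-\sqrt{p'})^2\le2$ is jointly convex.

## B From Function Values to Linear Measurements

**Lemma B.1.** *If an algorithm has expected error at most $\varepsilon$ after $T$ rounds on every instance of the linear model with $k$ measurements, then $\mathcal E_{k+1}(T)\le\varepsilon$.*

*Proof.* Fix a Euclidean ball $B(z,2r)\subset\mathcal X$, a number $\alpha\in(0,1/2)$, and $0<\mu<\alpha r$. When the algorithm requests $(x_t,A_t)$, draw $U$ uniformly from $B(z,r)$ and set $x'=(1-\alpha)x_t+\alpha U$. Then $B(x',\alpha r)\subset\mathcal X$. Query $x'$ and the points $x'+\mu e_l$, where $(e_l)$ is an orthonormal basis of the row space of $A_t$.

Almost surely, $F(\cdot,\xi_t)$ is differentiable at $x'$. Its gradient lies in $\mathcal G$, and its mean is a subgradient at $x_t$ of

$$\tilde f(x)=\frac{\mathbb E_U f((1-\alpha)x+\alpha U)}{1-\alpha}.$$

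Let $D_l(x)=(F(x+\mu e_l,\xi_t)-F(x,\xi_t))/\mu$. Convexity gives

$$D_l(x'-\mu e_l)\le\langle\nabla F(x',\xi_t),e_l\rangle\le D_l(x').$$

We have $|D_l|\le\operatorname{rad}(\mathcal G)$, and the total variation distance between the laws of $x'$ and $x'-\mu e_l$ tends to zero with $\mu$. Thus $\mathbb E|D_l(x')-\langle\nabla F(x',\xi_t),e_l\rangle|\to0$, uniformly over instances and requests.

Draw $Z$ uniformly from a fixed centered Euclidean ball inside $\mathcal G$, and report the numbers $D_l(x')+\langle Z,e_l\rangle$. The density of $(\langle Z,e_l\rangle)_l$ depends only on the number of basis vectors. By continuity of translations in $L^1$, the report is within uniformly vanishing total variation of exact measurements of

$$g_t=\nabla F(x',\xi_t)+Z\in2\mathcal G.$$

These exact measurements form a linear-model instance for $\tilde f$. Suboptimality gaps for $f$ and $\tilde f$ are uniformly bounded and differ by $\mathcal O(\alpha)$, with constants depending only on $\mathcal X$ and $\mathcal G$. Let $\mu\to0$ and then $\alpha\to0$. □

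## C Proof of Theorem 3.1

**Step 1: two properties of the potential.** Subadditivity of $h$ gives

$$\Phi_{\sigma'}(\theta)\le\Phi_\sigma(\theta)+\tau(\sigma'-\sigma)\qquad(\sigma'\ge\sigma). \tag{2}$$

By Gaussian integration by parts, $\nabla^2\Phi_\sigma(\theta)=\sigma^{-1}\mathbb E[\nabla h(\theta+\sigma\Gamma)\Gamma^\top]$. This matrix is positive semidefinite and has trace at most $\tau/\sigma$. Therefore the convex function

$$D_t(v)=\Phi_{\sigma_t}(\theta_{t-1}+v)-\Phi_{\sigma_t}(\theta_{t-1})-\langle v,z_t\rangle$$

satisfies $D_t(v)\le\tau|v|^2/(2\sigma_t)$.

**Step 2: one update.** Condition on the past and on $g_t=|g_t|e$, where $|e|=1$. Write $u_t=\zeta e+u_\perp$. Let $\zeta'$ be an independent standard normal variable and put $\Gamma'=\zeta'e+u_\perp$. Then $\Gamma'$ is a standard Gaussian vector independent of $\zeta$, and

$$y_tu_t=|g_t|\zeta\Gamma'+|g_t|(\zeta^2-\zeta\zeta')e=:v_1+v_2.$$

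Adding $-2v_1$ only increases the Gaussian smoothing. By (2),

$$\mathbb ED_t(-2v_1)\le\tau\,\mathbb E\Big[\sqrt{\sigma_t^2+4|g_t|^2\zeta^2}-\sigma_t\Big]\le\frac{2\tau|g_t|^2}{\sigma_t}.$$

Since $\mathbb E(\zeta^2-\zeta\zeta')^2=4$, Step 1 gives $\mathbb ED_t(-2v_2)\le8\tau|g_t|^2/\sigma_t$. Convexity now yields $\mathbb ED_t(-y_tu_t)\le5\tau|g_t|^2/\sigma_t$.

Because $|g_t|\le2\le\sigma_t$, we have $\sigma_{t+1}\le\sigma_t\sqrt{1+\zeta^2}$. Jensen's inequality under the law weighted by $\zeta^2$ gives $\mathbb E[\zeta^2/\sqrt{1+\zeta^2}]\ge1/2$. Consequently,

$$\mathbb ED_t(-y_tu_t)\le10\tau\,\mathbb E\frac{y_t^2}{\sigma_{t+1}}\le20\tau\,\mathbb E[\sigma_{t+1}-\sigma_t]. \tag{3}$$

**Step 3: summation.** Let $x^*$ be a minimizer. We have $\langle\theta_T,x^*\rangle\le\Phi_{\sigma_{T+1}}(\theta_T)$ and $\Phi_{\sigma_1}(0)=\tau\sigma_1$. Telescoping with (2) gives

$$\sum_t\langle y_tu_t,z_t-x^*\rangle\le\tau\sigma_{T+1}+\sum_tD_t(-y_tu_t).$$

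Given the past, $y_tu_t$ has mean $\bar g_t\in\partial f(x_t)$. Convexity and the identity $(t-1)(x_t-x_{t-1})=z_t-x_t$ imply

$$t(f(x_t)-f^*)-(t-1)(f(x_{t-1})-f^*)\le\langle\bar g_t,z_t-x^*\rangle.$$

Summing and using (3), we obtain $T(\mathbb Ef(x_T)-f^*)\le21\tau\,\mathbb E\sigma_{T+1}$. The first claim follows from $\mathbb E\sigma_{T+1}^2=4+\sum_t\mathbb E|g_t|^2$. The second follows from $|g_t|\le2$ and Lemma B.1. □

## D Geometric and Information Lemmas

Work in optimal coordinates and define

$$H=\nabla^2\Phi_1(0)=\mathbb E[\nabla h(\Gamma)\Gamma^\top],\qquad\Sigma=H/\tau.$$

The matrix $\Sigma$ is positive semidefinite. It has trace one because $\langle\nabla h(\Gamma),\Gamma\rangle=h(\Gamma)$.

**Lemma D.1.** *There is a symmetric distribution $\nu$, supported on at most $d^2$ pairs $\pm g$ of Euclidean unit vectors in $\mathcal G$, with $\mathbb E_\nu[gg^\top]=\Sigma$.*

*Proof.* Let $\mathcal C=\{g\in\mathcal G:|g|=1\}$. For symmetric $B$ and $t\downarrow0$,

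$$\operatorname{rad}((I_d+tB)\mathcal G)=1+t\max_{g\in\mathcal C}g^\top Bg+o(t),$$

$$w((I_d+tB)^{-1}\mathcal X)=\tau-t\operatorname{tr}(BH)+o(t).$$

The first expansion is Danskin's formula, and the second follows by dominated convergence. Minimality in (1) gives $\max_{g\in\mathcal C}g^\top Bg\ge\operatorname{tr}(B\Sigma)$ for every $B$. By separation, $\Sigma\in\operatorname{conv}\{gg^\top:g\in\mathcal C\}$. Apply Carathéodory's theorem and symmetrize. □

Rotate the coordinates so that $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. For an index set $I$, let $P$ be the orthogonal projection onto $\mathbb R^I\subset\mathbb R^d$. Let $\omega$ be uniform on $\{\pm1\}^I$.

**Lemma D.2.** *There are a set $I$ of size $n$, a number $a\ge1/(2d)$ and a point $x_\circ\in\mathbb R^I$ with the following properties. We have $\lambda_i\in(a,2a]$ for $i\in I$, and $na\ge c/L$. For*

$$R=\frac{C\tau}{\sqrt n},\qquad W=\frac{c\tau}{L^2},\qquad\mathcal X'=\{x\in\mathcal X:|Px-x_\circ|\le R\},$$

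*the set $\mathcal X'$ is nonempty and $\mathbb E_\omega\max_{x\in\mathcal X'}\langle\omega,x-x_\circ\rangle\ge W$.*

*Proof.* Eigenvalues above $1/(2d)$ carry at least half of the trace and lie in $\mathcal O(L)$ dyadic intervals. The heaviest interval gives $I$ and $a$ with $c/L\le na\le1$.

Apply Lemma A.1 to $\nabla h-x$, for any fixed $x\in\mathcal X$, in the norm with unit ball $\mathcal X-\mathcal X$. Conditioning $\Gamma$ on the signs of its coordinates in $I$, Jensen's inequality gives

$$\mathbb E\|H\omega\|\le\sqrt{\pi/2}\,\mathbb E\|H\Gamma\|\le CL.$$

So, for a universal $C_1\ge2$, at least half of the sign vectors admit a representation

$$\frac{H\omega}{C_1L}=p_\omega-p'_\omega,\qquad p_\omega,p'_\omega\in\mathcal X. \tag{4}$$

Each such difference has length at most $\tau a\sqrt n\le\tau/\sqrt n$.

By Lemma A.2, at most $e^{n/100}$ balls of radius $C\tau/\sqrt n$ cover $P\mathcal X$. Let $x_\circ$ be the center of a ball containing $Pp'_\omega$ for as many $\omega$ as possible. Let $R$ be its radius plus $\tau/\sqrt n$. Then the set $\Omega$ of sign vectors admitting (4) with both points in $\mathcal X'$ is symmetric and has probability at least $e^{-n/100}/2$.

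Put $\chi(\omega)=\max_{\omega'\in\Omega}\langle\omega,\Sigma\omega'\rangle$. This function is nonnegative, is at least $na$ on $\Omega$, and changes by at most $4a$ when one sign flips. If $\mathbb E\chi<na/2$, McDiarmid's inequality gives $\mathbb P(\Omega)\le e^{-n/32}$, which is impossible for $n\ge33$. For $n\le32$, we have $\mathbb E\chi\ge na\,\mathbb P(\Omega)\ge na/3$. Hence $\mathbb E\chi\ge na/3$ in all cases.

Finally, symmetry of $\omega$ gives

$$\mathbb E\max_{x\in\mathcal X'}\langle\omega,x-x_\circ\rangle=\frac12\,\mathbb E\max_{p,p'\in\mathcal X'}\langle\omega,p-p'\rangle\ge\frac{\tau\,\mathbb E\chi}{2C_1L}\ge\frac{c\tau}{L^2}.\qquad\square$$

The functions $\varphi_i(g)=g_i/\sqrt{\lambda_i}$, for $i\in I$, are orthonormal in $L^2(\nu)$. On the support of $\nu$, they satisfy $\sum_i\varphi_i^2\le1/a\le2d$.

Let $M=\lceil d^{1/k}\rceil$. Independently draw $g,g^{(1)},\dots,g^{(M)}\sim\nu$, $\gamma\sim\mathrm{Unif}[0,1]$ and $U_1,\dots,U_M\sim\mathrm{Unif}[-1,1]$. Define

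$$V=\gamma g+\frac1M\sum_{j=1}^MU_jg^{(j)}\in2\mathcal G. \tag{5}$$

**Lemma D.3.** *For every linear map $A:\mathbb R^d\to\mathbb R^k$,*

$$\sum_{i\in I}\mathbb E\big(\mathbb E[\varphi_i(g)\mid AV]\big)^2\le\mathcal I:=C_k\,d^{1-1/k}L,\qquad C_k\ge1.$$

*Proof.* In any finite list of vectors in $\mathbb R^k$, choose a basis of their span that has maximal volume. By Cramer's rule, every vector in the list has coordinates in $[-1,1]$ in this basis.

Call $g$ *covered* if $Ag\in k\operatorname{conv}\{\pm Ag^{(j)}\}$. Apply the preceding fact to the $M+1$ vectors $Ag,Ag^{(1)},\dots,Ag^{(M)}$. At most $k$ of them lie outside $k$ times the symmetric convex hull of the others. By exchangeability, $g$ is uncovered with probability at most $k/(M+1)$.

Now choose a maximal-volume basis among $Ag^{(1)},\dots,Ag^{(M)}$ alone, and let $r\le k$ be its size. Additional conditioning can only increase the sum in the lemma. We therefore reveal all $g^{(j)}$, the $U_j$ outside this basis, and whether $g$ is covered.

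The uncovered event contributes at most $2dk/(M+1)$, by Jensen's inequality. If $r=0$, the covered event contributes at most one, by Bessel's inequality.

Suppose $r\ge1$. On the covered event, the remaining observation, written in the chosen basis, is

$$Y=\gamma\alpha(g)+U/M,\qquad\alpha(g)\in[-k,k]^r,\quad U\sim\mathrm{Unif}([-1,1]^r).$$

Its conditional density $p_g(y)$ is at most $(M/2)^r$. Integrating over $\gamma$ using a largest coordinate of $\alpha(g)$ also gives $p_g(y)\le(M/2)^{r-1}/\|\alpha(g)\|_\infty$. The density vanishes unless $\|y\|_\infty\le\|\alpha(g)\|_\infty+1/M$.

Let $\bar p(y)$ be the maximum of $p_g(y)$ over covered $g$. For $\|y\|_\infty>2/M$, it is at most $2(M/2)^{r-1}/\|y\|_\infty$. It vanishes for $\|y\|_\infty>k+1$. Therefore

$$\int\bar p(y)\,dy\le C_kM^{k-1}\log(2M).$$

Set $p_g=0$ for uncovered $g$, and let $p=\mathbb E_\nu p_g$. By Bessel's inequality, the contribution of the covered event is

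$$\int\frac{\sum_i(\mathbb E_\nu[\varphi_i(g)p_g(y)])^2}{p(y)}\,dy\le\int\frac{\mathbb E_\nu[p_g(y)^2]}{p(y)}\,dy\le\int\bar p(y)\,dy.$$

Adding the two contributions and substituting $M$ proves the lemma. □

## E Proof of Theorem 3.2

Use the notation of Appendix D. For a small universal constant $c_0$, put

$$s=\frac{c_0}{L^{5/2}\sqrt{T\mathcal I}}.$$

The condition $T\ge d^{1+1/k}$ gives $s\le c_0/(dL^3)$.

**Step 1: the instances.** For $\omega\in\{\pm1\}^I$, let $\ell_\omega(g)=s\sum_{i\in I}\omega_ig_i/\lambda_i$. Call $\omega$ *admissible* if $|\ell_\omega|\le1/2$ on the support of $\nu$, and *good* if $|\ell_\omega|\le1/4$ there.

Flipping one sign changes $\ell_\omega$ by at most $4ds\le1/4$, so every neighbor of a good vector is admissible. Hoeffding's inequality and a union bound give, for small enough $c_0$,

$$\beta:=\mathbb P(\omega\text{ is not good})\le2d^2\exp\Big(-\frac1{128d^2s^2}\Big)\le\frac{c_0}{L^4}. \tag{6}$$

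For admissible $\omega$, generate $V$ as in (5), except that $g$ is drawn from $(1+\ell_\omega)\nu$. This is a probability distribution with mean $s\omega$. Otherwise, leave (5) unchanged. The mean $v_\omega$ of $V$ is $s\omega/2$ in the first case and zero in the second. In both cases, $v_\omega\in\mathcal G\cap\mathbb R^I$.

Set $\kappa=4R^2/(sW)$ and define

$$\psi(x)=\max_{v\in\mathcal G\cap\mathbb R^I}\Big\{\langle v,x-x_\circ\rangle-\frac\kappa2|v|^2\Big\},\qquad F(x,\xi)=\frac{\psi(x)-\langle V,x-x_\circ\rangle}{3}+\zeta,$$

where $\zeta\sim\mathrm{Unif}[-B,B]$ is independent of $V$. The function $\psi$ is convex and smooth, with gradients in $\mathcal G$. Hence Assumption 1 holds, and the objective satisfies $3f_\omega(x)=\psi(x)-\langle v_\omega,x-x_\circ\rangle$.

**Step 2: reduction to differences.** The $k+1$ values in a round are equivalent to the first value and $k$ differences. Since $\psi$ is known, the differences are equivalent to $A_tV$ for some linear map $A_t:\mathbb R^d\to\mathbb R^k$.

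The first value is $\zeta$ plus a uniformly bounded quantity. Replacing it by an independent $\mathrm{Unif}[-B,B]$ variable, while keeping the differences, changes the law of the transcript by $o(1)$ in total variation as $B\to\infty$. This is uniform over algorithms. It therefore suffices to prove the bound for randomized algorithms that observe only $A_tV$.

**Step 3: the signs remain hidden.** Let $\mathbb P_\omega$ be the law of the transcript, including the random seed. Let $\omega^i$ be $\omega$ with its $i$th sign flipped.

For admissible $\omega$, the density of $A_tV$ relative to its law under (5) is $1+\mathbb E[\ell_\omega(g)\mid A_tV]\ge1/2$. Also, $\ell_\omega-\ell_{\omega^i}=2s\omega_i\varphi_i/\sqrt{\lambda_i}$. For good $\omega$, the one-round $\chi^2$ divergence between $\omega$ and $\omega^i$ is therefore at most

$$\frac{8s^2}{a}\,\mathbb E\big(\mathbb E[\varphi_i(g)\mid A_tV]\big)^2,$$

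with $A_t$ fixed and expectations taken under (5). In the chain rule for $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})$, the map $A_t$ has the same law for every $i$. Lemma D.3 thus gives

$$\sum_{i\in I}\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})\le\frac{8Ts^2\mathcal I}{a}\le\frac{Cc_0^2n}{L^4}.$$

Draw $\omega$ uniformly, and let $\hat\omega$ and $\hat v$ be the posterior means of $\omega$ and $v_\omega$. If $p_\pm$ are the transcript densities given $\omega_i=\pm1$, then

$$\mathbb E\hat\omega_i^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\operatorname{Hel}^2(p_+,p_-)\le\mathbb E_\omega\operatorname{Hel}^2(\mathbb P_\omega,\mathbb P_{\omega^i}).$$

Summing over $i$ gives $\mathbb E|\hat\omega|^2\le2n\beta+Cc_0^2n/L^4$. Since $W^2/R^2$ is a universal multiple of $n/L^4$, (6) and a small enough $c_0$ give

$$\mathbb E|\hat v|^2\le\frac{s^2}{2}\big(\mathbb E|\hat\omega|^2+n\beta\big)\le\frac{s^2W^2}{16R^2}. \tag{7}$$

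**Step 4: the optimization error.** The vector $\hat v$ is feasible in the definition of $\psi$. By (7), every output satisfies

$$3\,\mathbb Ef_\omega(\hat x)=\mathbb E\big[\psi(\hat x)-\langle\hat v,\hat x-x_\circ\rangle\big]\ge-\frac\kappa2\,\mathbb E|\hat v|^2\ge-\frac{sW}{8}.$$

On $\mathcal X'$, we have $\psi\le R^2/(2\kappa)=sW/8$. By (6), we may also assume $\beta R\sqrt n\le W/4$. Lemma D.2 then gives

$$3\,\mathbb E\min_{\mathcal X}f_\omega\le\frac{sW}{8}-\frac s2\big(W-\beta R\sqrt n\big)\le-\frac{sW}{4}.$$

The average error is at least

$$\frac{sW}{24}\ge\frac{c_k\tau}{L^5\sqrt{d^{1-1/k}T}}.$$

If the entire sample loss is revealed, the algorithm learns $V$ and the uninformative variable $\zeta$. Take $M=1$ in (5). With $A$ the identity, the sum in Lemma D.3 is at most $\sum_i\mathbb E\varphi_i^2\le d$. The same proof with $\mathcal I=dL$ and $T\ge d$ gives the bound on $\mathcal E_\infty$. □

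## F Proof of Theorem 3.5

Proposition 4.1 gives $\tau=\sqrt{2/\pi}\,d$. The lower bound follows from Theorem 3.2, and the upper bound for $m=2$ follows from Theorem 3.1.

Let $k=m-1\ge2$. We show that, for every $g$ with $\|g\|_1\le1$, Algorithm 2 satisfies

$$\|\mathbb E\hat g-g\|_1\le C_k/T,\qquad\mathbb E|\hat g|^2\le C_kJ^4\rho. \tag{8}$$

Fix a level $j$ and write $s=2^j$.

**Step 1: bias.** For a fixed coordinate $i$, define

$$v_l=g_l\,(1,z_l-z_i)\in\mathbb R^k,\qquad\Xi(t,r)=\Psi_j(g_i+t)\exp\Big(-s^2\rho^2\sum_{a=1}^{k-1}r_a^2\Big).$$

At sampling rate $q$, the mean of $X_i$ is

$$B(q)=\mathbb E\,\Xi\Big(\sum_{l\ne i}b_lv_l\Big)=\sum_{S\not\ni i}q^{|S|}\,\mathbb E[\Delta_S\Xi(0)],$$

where $\Delta_S$ is the iterated forward difference along $(v_l)_{l\in S}$. In particular, $B(0)=\Psi_j(g_i)$.

The function $\Xi$ is entire. It is bounded by $C_k$ within complex $\ell_\infty$-distance $1/(s\rho)$ of $[-1,1]^k$. We also have $\|v_l\|_\infty\le|g_l|$.

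For $|S|=n\ge1$, write $\Delta_S\Xi(0)$ as the integral over $[0,1]^n$ of the mixed derivative along $(v_l)_{l\in S}$. Cauchy's formula, with radius $1/(ns\rho|g_l|)$ in the $l$th variable, gives

$$|\Delta_S\Xi(0)|\le C_k(ns\rho)^n\prod_{l\in S}|g_l|.$$

The bound is trivial if some $g_l=0$. Since $\|g\|_1\le1$, the coefficient of $q^n$ in $B$ has absolute value at most $C_k(ns\rho)^n/n!\le C_k(es\rho)^n$.

On $[0,q_j]$, the polynomial $B$ is therefore within $C_k2^{-J}$ of its truncation at degree $J$. Hence

$$\Big|\int B\,d\Lambda_j-\Psi_j(g_i)\Big|\le C_k2^{-J}.$$

The mean of $\hat g_i$ is the sum of these integrals over $j$. Moreover, $\sum_j\Psi_j(t)=t\,\Theta(2^Jt)$, which differs from $t$ by at most $k2^{-J}$. Thus $\|\mathbb E\hat g-g\|_1\le C_kdJ2^{-J}\le C_k/T$.

**Step 2: second moment.** The inequalities $\Theta(t)\le t^{2k}$ and $1-\Theta(t)\le ke^{-t^2}$ imply

$$\Psi_j(t)^2\le C_ks^{-2}\min\{1,|st|\}^k\qquad(|t|\le1).$$

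Put $N=\sum_{l\ne i}b_lg_l$ and $N'=\sum_{l\ne i}b_lg_lz_l$. Then

$$\Psi_j(g_i+N)^2\le C_ks^{-2}\big(s|g_i|+|sN|^k\big).$$

When $b_i=1$, we have $y=g_i+N$ and $y'-yz_i=N'-Nz_i$. The variable $z_i$ is independent of $(N,N')$, so a Gaussian integral gives

$$\mathbb E_{z_i}\exp\big(-2s^2\rho^2|N'-Nz_i|^2\big)\le\min\big\{1,\,C_k(s\rho|N|)^{-(k-1)}\big\}.$$

Since $\mathbb E|N|\le q$, we obtain

$$\mathbb E[X_i^2\mid j,q]\le\frac{C_k}{qs}\big(|g_i|+q\rho^{1-k}\big).$$

Sum over $i$, and use $1/(qs)\le8eJ^2\rho$ and $d\rho^{1-k}=\rho$. This gives $\mathbb E[|X|^2\mid j,q]\le C_kJ^2\rho$. Multiplying by $(J+1)^2\|\Lambda_j\|^2$ proves (8).

**Step 3: optimization.** In the linear model, apply Algorithm 2 to $g_t/2$ and double the result. Run Euclidean projected stochastic gradient descent on the cube, starting at the origin, with constant stepsize $\eta$. The usual squared-distance inequality and (8) show that the average iterate satisfies

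$$\mathbb Ef(\bar x_T)-f^*\le\frac{d}{2\eta T}+C_k\eta J^4\rho+\frac{C_k}{T}.$$

The last term bounds the effect of the bias, since the cube has $\ell_\infty$-diameter 2. Choose $\eta=\sqrt{d/(TJ^4\rho)}$ and apply Lemma B.1. □

## G Proof of Proposition 4.1

Taking $S=I_d$ in (1) gives the upper bound. For the lower bound, polar decomposition lets us assume that $S$ is positive definite.

Averaging $gg^\top$ over the orbit of a longest vector of $\mathcal G$ gives $\operatorname{rad}(\mathcal G)^2I_d/d$. Hence

$$\operatorname{rad}(S\mathcal G)\ge\operatorname{rad}(\mathcal G)\sqrt{\operatorname{tr}(S^2)/d}.$$

Invariance also gives $\mathbb E[\nabla h(\Gamma)\Gamma^\top]=w(\mathcal X)I_d/d$, so

$$w(S^{-1}\mathcal X)\ge\mathbb E\langle\nabla h(\Gamma),S^{-1}\Gamma\rangle=w(\mathcal X)\operatorname{tr}(S^{-1})/d.$$

By the arithmetic–geometric mean inequality, the two trace factors are at least $(\det S)^{1/d}$ and $(\det S)^{-1/d}$, respectively. Their product is at least one. □
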